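\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\rdl}{\textnormal{\textsc{uf{\scriptsize 1}$\cdot$rdl}}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Qu}{\mathbb{Q}_1}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\Exact}{\mathit{Exact}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\Ax}{\mathit{Axiom}}
\newcommand{\AX}{\mathit{AXIOMS}}
\DeclareMathOperator{\sgn}{sgn}

\title{Difference Logic over the Reals with Uninterpreted Unary Predicates Has a $\Sigma^1_2$-Complete Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Quantified difference logic over the reals is known to become undecidable when one uninterpreted unary predicate is added. We determine the degree of its satisfiability problem: it is $\Sigma^1_2$-complete. The upper bound holds for any number of unary predicates, ranging over arbitrary sets of reals. The lower bound needs only one predicate and the quantifier prefix $\forall\exists\forall$. We also classify all prefixes. Satisfiability is decidable exactly for those in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$, whether one predicate or several are allowed. With at least two predicates, every other prefix gives a $\Sigma^1_1$-complete problem if it belongs to $\exists^*\forall^*\exists^*$, and a $\Sigma^1_2$-complete problem otherwise.
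\end{abstract}

\section{Introduction}

The formulas submitted to satisfiability modulo theories (SMT) solvers often combine quantifiers, arithmetic and uninterpreted symbols. To know what a solver can achieve on them, one needs to know which combinations are decidable, and how far from decidable the others are. Linear arithmetic leaves little room. With one unary predicate, satisfiability in Presburger arithmetic is $\Sigma^1_1$-complete~\cite{halpern}, and even the universal fragment is undecidable, over the natural numbers as well as over the reals~\cite{hvw}.

Difference logic keeps only the constraints $x-y\bowtie c$, with $c$ an integer. With unary predicates, it is decidable over $\Z$ by B\"uchi's theorem~\cite{buchi}. Over $\R$, order constraints with unary predicates are decidable~\cite{bg}. Boigelot, Fontaine and Vergain~\cite{bfv} showed that difference constraints between integer variables can be added to them. They also showed that the logic \rdl, which allows such constraints between real variables, is undecidable with a single predicate. Their reduction starts from the halting problem, and thus gives $\Sigma^0_1$-hardness.

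The same logic is called FO($<,+1$) in real-time verification, where a stronger lower bound is available. Dense-time temporal logics that express exact distances are $\Sigma^1_1$-hard~\cite{ah,afh}. These results concern signals that change finitely often in each bounded interval. This condition is first-order definable over $\R$, so \rdl is $\Sigma^1_1$-hard. We know of no earlier lower bound beyond $\Sigma^1_1$. Nor do we know of an earlier upper bound in the analytical hierarchy: since predicates are arbitrary sets of reals, the definition of satisfiability is a statement of third-order arithmetic. Concerning quantifier prefixes, Voigt~\cite{voigt} proved that $\exists^*\forall^*$ is decidable, for predicates of any arity, if the variables in difference constraints have bounded ranges. Without these bounds, one predicate of arity four yields undecidability~\cite{vw}.

We prove that satisfiability for \rdl is $\Sigma^1_2$-complete, and that one predicate and three quantifiers suffice for hardness. Difference logic over the reals is therefore strictly harder than Presburger arithmetic, when both are given unary predicates. We also obtain the following classification, where each line applies to every individual prefix of the given form.

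\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Prefix & One predicate & Two or more\\
\hline
$\exists^*\forall^*$ or $\exists^*\forall\exists^*$ & decidable & decidable\\
$\exists^*\forall^*\forall\forall\exists$ & undecidable, in $\Sigma^1_1$ & $\Sigma^1_1$-complete\\
$\exists^*\forall^*\forall\forall\exists\exists\exists^*$ & $\Sigma^1_1$-complete & $\Sigma^1_1$-complete\\
all others & $\Sigma^1_2$-complete & $\Sigma^1_2$-complete\\
\hline
\end{tabular}
\end{center}

\noindent The decidable prefixes turn out to be the same as in relational first-order logic with equality~\cite{bgg}.

Section~\ref{sec:prelim} fixes the logic and represents its interpretations as coloured linear orderings. Section~\ref{sec:dec} treats the decidable prefixes. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}, which ends with an application to metric temporal logic.

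\section{Preliminaries}
\label{sec:prelim}

We use the analytical hierarchy and its tree normal forms as presented in~\cite{rogers}. A set of natural numbers is $\Sigma^1_1$ (resp.\ $\Sigma^1_2$) if it is defined by a formula $\exists\alpha\,\theta$ (resp.\ $\exists\alpha\forall\beta\,\theta$), where $\alpha,\beta$ range over $\N^\N$ and $\theta$ is arithmetical. Hardness refers to computable many-one reductions. Recall that the satisfaction relation between countable structures and first-order formulas is $\Delta^1_1$. We write $A\equiv B$ for elementary equivalence, and $A\preceq B$ if $A$ is an elementary substructure of $B$.

\subsection{The Logic and Its Prefix Classes}

Following~\cite{bfv}, the atoms of \rdl are $P(x)$ and $x-y\bowtie c$, where $P$ is an uninterpreted unary predicate, $c\in\Z$, and ${\bowtie}\in\{<,\leq,=,\geq,>\}$. Variables range over $\R$ and predicates over all subsets of $\R$. Free variables count as outermost existential ones, so we only consider sentences. The \emph{prefix} of a prenex sentence is its sequence of quantifiers, a word over $\{\forall,\exists\}$.

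Our lower bounds use only these atoms. Our decidability results and upper bounds are proved with $P(x+c)$ as an additional kind of atom. They therefore extend to atoms $x\in\Z$. Indeed, since \rdl is invariant under translations, these atoms can be replaced by a fresh predicate $Z$ subject to
\[
\exists v\,\forall x.\ \big(Z(x)\Leftrightarrow Z(x+1)\big)\land\big(0\leq x-v<1\Rightarrow(Z(x)\Leftrightarrow x=v)\big),
\]
and adding this conjunct preserves each of the classes $\exists^*\forall^*$, $\exists^*\forall\exists^*$ and $\exists^*\forall^*\exists^*$.

\subsection{Rows, Columns and Colours}

We stack the unit intervals on top of each other, as is done for bounded domains in~\cite{orw}. For $n\in\Z$ and $a\in[0,1)$, the number $n+a$ has \emph{row} $n$ and \emph{column} $a$.

Fix a sentence $\varphi$. A \emph{letter} is a set of predicates of $\varphi$, and $\Lambda$ is the finite set of letters. A \emph{colour} is a word in the compact space $\Lambda^\Z$. A \emph{colouring} $A$ of a linear ordering gives a colour to each element. We view it as a structure for $<$ and the unary predicates $U_{n,\lambda}$, meaning that the letter of index $n$ is $\lambda$. It determines a structure $\widehat A$ for $\varphi$: the domain is $\Z\times A$, ordered lexicographically, with $(n,a)+c=(n+c,a)$, and $P$ holds at $(n,a)$ if $P$ belongs to the letter of index $n$ of the colour of $a$. The interpretations over $\R$ are exactly the structures $\widehat B$ where $B$ is a colouring of $[0,1)$.

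Let $\rho\geq1$ be an integer that bounds the absolute values of the constants of $\varphi$. Two points are \emph{close} if their rows differ by at most $\rho$. The \emph{clusters} of a tuple of points are the connected components of this relation. A difference constraint of $\varphi$ between points that are not close is decided by their rows. This gives the following lemma.

\begin{lemma}
\label{lem:atoms}
Consider a tuple in $\widehat A$ and a tuple in $\widehat B$ with the same rows. Assume that the columns of close points compare in the same way in both tuples, and that the columns of corresponding points carry the same letters at distance at most $\rho$ from their row. Then the tuples satisfy the same atoms of $\varphi$.
\end{lemma}

\section{Decidability of $\exists^*\forall^*$ and $\exists^*\forall\exists^*$}
\label{sec:dec}

\begin{theorem}
\label{thm:dec}
Satisfiability is decidable for the \rdl sentences with a prefix in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$.
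\end{theorem}

We reduce both problems to the monadic second-order (MSO) theory of $(\Z,<)$. This theory is interpretable in that of $(\N,<)$, hence decidable~\cite{buchi}.

Let $\bar v=v_1,\dots,v_k$ be the values of the outer existential variables. Their columns, together with $0$, split $[0,1)$ into singletons and open intervals, which we call \emph{point zones} and \emph{open zones}. Up to an automorphism of $[0,1)$, there are finitely many ways to place these columns. We try each in turn, and so regard the zones and the columns of $\bar v$ as fixed. Below, $\psi$ is quantifier-free.

\subsection{Making Zones Uniform}

Let $\varphi=\exists\bar v\,\forall\bar x.\,\psi$. As in~\cite{voigt}, we look for a uniform model. Here it comes from the compactness of $\Lambda^\Z$.

\begin{lemma}
If $\varphi$ is satisfiable, it has a model in which each zone has one colour.
\end{lemma}

\begin{proof}
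Start from any model. In each open zone $J$, choose a strictly increasing sequence of columns whose colours converge, and recolour all of $J$ with the limit $\gamma_J$. Let $\bar x$ be a tuple of the new interpretation. For each open zone $J$, move the columns of $\bar x$ that lie in $J$ to terms of the sequence, preserving their order. If these terms are late enough, their original colours agree with $\gamma_J$ on the finitely many relevant rows. The resulting tuple satisfies $\psi$ in the original model. By Lemma~\ref{lem:atoms}, $\bar x$ satisfies $\psi$ in the new one. \qed
\end{proof}

The existence of such a model is an MSO property of $(\Z,<)$. We quantify existentially over one word per zone and over the rows of $\bar v$, and universally over the rows of $\bar x$. We then take the conjunction over the finitely many ways of distributing the columns of $\bar x$ among the zones and ordering them. In each conjunct, every atom of $\psi$ is a first-order condition on the rows and the words. This settles the first case of Theorem~\ref{thm:dec}.

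\subsection{Shuffling Zones}

Let $\varphi=\exists\bar v\,\forall x\,\exists y_1\dots\exists y_l.\,\psi$. A colouring of $[0,1)$ is \emph{shuffled} if every colour that occurs in an open zone is dense in that zone (cf.~\cite{ll}). Suppose that each zone $J$ is given a nonempty set $W_J$ of colours, a singleton if $J$ is a point zone. Then some shuffled colouring uses exactly the colours $W_J$ in each zone $J$: it suffices to distribute the cosets of $\mathbb{Q}$ among these colours.

\begin{lemma}
If $\varphi$ is satisfiable, it has a shuffled model.
\end{lemma}

\begin{proof}
Let $\widehat B$ be a model, and let $B'$ be shuffled with the same colours as $B$ in each zone. Given $x'$ in $\widehat{B'}$, take $x$ in $\widehat B$ with the same row, zone and colour, and take witnesses $\bar y$ for $x$. By density, there is a strictly increasing map from the columns of $\bar v,x,\bar y$ into $B'$ that preserves zones and colours, and sends the column of $x$ to that of $x'$. By Lemma~\ref{lem:atoms}, it turns $\bar y$ into witnesses for $x'$. \qed
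\end{proof}

The sets $W_J$ may be infinite, so we describe them row by row, in the manner of the quasimodels of~\cite{hwz}. Let $H=(k+l+1)\rho$. The \emph{window} of a colour $\gamma$ at $n$ is the word $\gamma(n-H)\cdots\gamma(n+H)$. Let $S_J(n)$ be the set of windows at $n$ of the colours in $W_J$. This family of sets is \emph{coherent}, in the following sense:
\begin{itemize}
\item each $S_J(n)$ is nonempty, and is a singleton if $J$ is a point zone;
\item each window in $S_J(n)$ agrees, on their common rows, with some window in $S_J(n-1)$ and with some window in $S_J(n+1)$.
\end{itemize}
Conversely, every coherent family comes from a shuffled colouring. Take for $W_J$ the set of all colours whose window at $n$ is in $S_J(n)$ for every $n$. Each window of the family extends step by step to such a colour.

Now consider a shuffled colouring, and a point $x$ of row $n$ and zone $J$, whose column has window $u$ at $n$. Once rows are chosen for $\bar y$, the clusters of $\bar v,x,\bar y$ are known. The \emph{reference row} of a cluster is $n$ if it contains $x$, and its least row otherwise. A \emph{description} of a cluster with reference row $n'$ is a total preorder on its points, together with a zone $J'$ and a window in $S_{J'}(n')$ for each equivalence class, such that:
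\begin{itemize}
\item zones are nondecreasing along the preorder, and distinct classes do not share a point zone;
\item the class of $v_i$, if present, receives the zone of $v_i$;
\item the class of $x$, if present, receives $J$ and $u$.
\end{itemize}
The rows of a cluster differ by at most $(k+l)\rho$, so these windows contain all the letters mentioned in Lemma~\ref{lem:atoms}. The rows and the descriptions thus determine the truth value of $\psi$. Every tuple $\bar y$ yields descriptions, the preorder being the order of columns. Conversely, by density, any descriptions can be realized, one cluster at a time, without moving $\bar v$ or $x$.

Hence $x$ has witnesses if and only if some rows and descriptions make $\psi$ true. There are finitely many possibilities for the clusters, the row differences inside them, and their descriptions. For each $J$ and $u$, the condition is therefore expressed by a computable first-order formula over $(\Z,<)$, in terms of $n$, the rows of $\bar v$, and the sets $\{n'\mid u'\in S_{J'}(n')\}$. The sentence $\varphi$ has a shuffled model if and only if, for some coherent family and some rows of $\bar v$, this formula holds for all $J$, all $n$ and all $u\in S_J(n)$. This is an MSO sentence, and Theorem~\ref{thm:dec} is proved.

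\section{Upper Bounds for \rdl}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Satisfiability for \rdl is in $\Sigma^1_2$. For sentences with a prefix in $\exists^*\forall^*\exists^*$, it is in $\Sigma^1_1$.
\end{theorem}

In both cases, we guess a colouring of the countable set $\Qu=\mathbb{Q}\cap[0,1)$, and check that the irrational columns can be filled in.

\subsection{Reducing to Countably Many Columns}

The sentence $\varphi$ quantifies over all rows, whereas a formula about a colouring mentions finitely many. A locality argument in the style of Gaifman~\cite{gaifman} shows that the theory of the colouring nevertheless decides $\varphi$.

\begin{lemma}
\label{lem:transfer}
If $A\equiv B$, then $\widehat A\models\varphi$ if and only if $\widehat B\models\varphi$.
\end{lemma}

\begin{proof}
Let $N_k(n)$ be the set of integers at distance at most $2^k\rho$ from $n$. Let $L_k(n)$ be the finite signature formed by $<$ and the $U_{n',\lambda}$ with $n'\in N_k(n)$. Say that tuples $(n_i,a_i)_i$ in $\widehat A$ and $(n_i,b_i)_i$ in $\widehat B$ are \emph{$k$-similar} if, for every $n\in\Z$, the subtuples of $(a_i)_i$ and $(b_i)_i$ indexed by $\{i\mid n_i\in N_k(n)\}$ satisfy the same $L_k(n)$-formulas of quantifier rank at most $k$, in $A$ and $B$ respectively.

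The empty tuples are $k$-similar for all $k$, and $0$-similar tuples agree on the atoms of $\varphi$ by Lemma~\ref{lem:atoms}. It remains to check the back-and-forth property. Take $(k+1)$-similar tuples and a new point, say $(n,a)$ in $\widehat A$. Since $L_{k+1}(n)$ is finite, there is $b\in B$ such that the subtuples with rows in $N_{k+1}(n)$, extended by $a$ and $b$, agree on the $L_{k+1}(n)$-formulas of rank at most $k$. We answer with $(n,b)$. Let $n'\in\Z$. If $n\in N_k(n')$, then $N_k(n')\subseteq N_{k+1}(n)$, and the condition for $k$-similarity at $n'$ follows from the choice of $b$. Otherwise, this condition does not involve the new points, and follows from $(k+1)$-similarity at $n'$. \qed
\end{proof}

\begin{lemma}
\label{lem:ls}
If $\varphi$ is satisfiable, there are colourings $A$ of $\Qu$ and $B$ of $[0,1)$ such that $A\preceq B$ and $\widehat A\models\varphi$.
\end{lemma}

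\begin{proof}
Let $\widehat B$ be a model. The L\"owenheim--Skolem theorem gives a countable $A\preceq B$ that contains $\Qu$, and $\widehat A\models\varphi$ by Lemma~\ref{lem:transfer}. The ordering of $A$ is dense, with a least element and no greatest one, so it is isomorphic to $\Qu$. As both sets are dense in $[0,1)$, the isomorphism extends to an automorphism of $[0,1)$, along which we transport $A$ and $B$. \qed
\end{proof}

\subsection{Filling Gaps Independently}

We use two classical facts. First, if $A\preceq B$, then an interval with endpoints in $A$ induces elementarily equivalent structures in $A$ and in $B$. Second, ordered sums preserve elementary equivalence: if $A_i\equiv B_i$ for all $i$ in a linear ordering, then $\sum_iA_i\equiv\sum_iB_i$~\cite{fv}. They allow us to study an elementary extension one cut at a time, a familiar method for coloured orderings (see~\cite{rubin}).

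\begin{lemma}
\label{lem:gaps}
Let $B$ be a colouring of $[0,1)$ and $A$ its restriction to $\Qu$. For a finite set $F$ of irrational columns, let $A_F$ be the restriction of $B$ to $\Qu\cup F$. Then $A\preceq B$ if and only if $A\preceq A_{\{g\}}$ for every irrational column $g$.
\end{lemma}

\begin{proof}
Assume $A\preceq B$, and take rational columns $a<g<a'$. Choose rationals $a=a_0<a_1<\cdots$ and $a'=a'_0>a'_1>\cdots$, both converging to $g$. The interval $(a,a')$ is the ordered sum of the intervals $(a_i,a_{i+1}]$, the point $g$, and the intervals $[a'_{i+1},a'_i)$. Each summand induces equivalent structures in $A_{\{g\}}$ and in $B$. Hence $(a,a')$ induces equivalent structures in $A_{\{g\}}$ and $B$, and thus in $A_{\{g\}}$ and $A$. Given finitely many parameters in $A$, mark them with new predicates, and choose $(a,a')$ so as to avoid them. Then $A$ and $A_{\{g\}}$ are sums of three parts, of which the outer ones are identical and the middle ones equivalent. So the parameters satisfy the same formulas in both, and $A\preceq A_{\{g\}}$.

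For the converse, we show that $A_F\preceq A_{F\cup\{g\}}$ whenever $g\notin F$. Given finitely many parameters in $A_F$, choose rational columns $a<g<a'$ such that $(a,a')$ avoids both the parameters and $F$. The two structures coincide outside $(a,a')$. On $(a,a')$, they coincide with $A$ and $A_{\{g\}}$ respectively, so they are equivalent there. The same argument with three parts applies. Consequently, the $A_F$ form a directed system of elementary inclusions, and their union $B$ is an elementary extension of $A_\emptyset=A$. \qed
\end{proof}

Let $A[g,\gamma]$ be $A$ extended with a column $g$ of colour $\gamma$.

\begin{lemma}
\label{lem:criterion}
The sentence $\varphi$ is satisfiable if and only if there is a colouring $A$ of $\Qu$ such that:
\begin{enumerate}
\item $\widehat A\models\varphi$;
\item for every irrational column $g$, and every finite set $\Theta$ of sentences with parameters in $A$ that are true in $A$, some colour $\gamma$ satisfies $A[g,\gamma]\models\Theta$.
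\end{enumerate}
\end{lemma}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:ls} and~\ref{lem:gaps}. For sufficiency, fix $g$. Whether $A[g,\gamma]\models\Theta$ depends on finitely many letters of $\gamma$, so each $\Theta$ defines a closed set of colours. By compactness, one colour $\gamma_g$ suits all $\Theta$, that is, $A\preceq A[g,\gamma_g]$. Let $B$ extend $A$ by giving each $g$ the colour $\gamma_g$. Then $A\preceq B$ by Lemma~\ref{lem:gaps}, and $\widehat B\models\varphi$ by Lemma~\ref{lem:transfer}. \qed
\end{proof}

Both $A$ and $g$ can be coded by elements of $\N^\N$. The quantifier on $\Theta$ is a number quantifier. So is the one on $\gamma$, since only the letters mentioned in $\Theta$ matter. Thus the first condition is $\Delta^1_1$ and the second is $\Pi^1_1$, uniformly in $\varphi$ and $A$. This proves that satisfiability is in $\Sigma^1_2$.

\subsection{Filling Gaps with Limit Colours}

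Now let $\varphi=\exists\bar v\,\forall\bar x\,\exists y_1\dots\exists y_l.\,\psi$, with $\psi$ quantifier-free. We replace the second condition of Lemma~\ref{lem:criterion} by an arithmetical one.

Let $A$ be a colouring of $\Qu$. For a finite set $W\subseteq\Z$, the \emph{$W$-colour} of a column is the restriction of its colour to $W$. A \emph{pattern} is a nonempty finite sequence of $W$-colours, for some $W$. An \emph{occurrence} of it is a strictly increasing sequence of columns of $A$ with these $W$-colours. For a pattern $\pi$ and $q\in\Qu$, let $X(\pi,q)$ be the set of first elements of the occurrences of $\pi$ in $[0,q)$. We call $A$ \emph{tame} if every nonempty set $X(\pi,q)$ has a rational supremum. Tameness is arithmetical, so the next lemma completes the proof of Theorem~\ref{thm:upper}.

\begin{lemma}
The sentence $\varphi$ is satisfiable if and only if $\widehat A\models\varphi$ for some tame colouring $A$ of $\Qu$.
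\end{lemma}

\begin{proof}
If $\varphi$ is satisfiable, take $A\preceq B$ from Lemma~\ref{lem:ls}. The formula that defines a nonempty $X(\pi,q)$ defines in $B$ a nonempty set bounded by $q$, which has a least upper bound. By elementarity, $X(\pi,q)$ has a least upper bound in $\Qu$. By density, this is its real supremum. So $A$ is tame.

Conversely, let $A$ be tame, and let $\bar v$ witness $\widehat A\models\varphi$. Every irrational column $g$ has the following property:
\begin{quote}
$(*)$ A pattern that occurs in $(g-\varepsilon,g)$ for all $\varepsilon>0$ also occurs in $(g,g+\varepsilon)$ for all $\varepsilon>0$.
\end{quote}
Indeed, if such a pattern $\pi$ had no occurrence in $(g,q)$, for some $q>g$ in $\Qu$, then the supremum of $X(\pi,q)$ would be $g$.

For each irrational column $g$, choose an increasing sequence in $\Qu$ that converges to $g$ and whose colours converge, and give $g$ the limit colour. Let $B$ be the resulting colouring of $[0,1)$. We have to find witnesses for an arbitrary tuple $\bar x$ in $\widehat B$. Let $W$ be the set of rows at distance at most $(l+1)\rho$ from a row of $\bar v,\bar x$. For each irrational column $g$ of $\bar x$, choose $g^-<g$ in $\Qu$ such that:
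\begin{itemize}
\item $[g^-,g)$ contains no column of $\bar v,\bar x$;
\item $g^-$ has the same $W$-colour as $g$;
\item every pattern of at most $l$ $W$-colours that occurs in $(g^-,g)$ occurs in $(g-\varepsilon,g)$ for all $\varepsilon>0$.
\end{itemize}
There are finitely many such patterns, so any late term of the chosen sequence will do. The intervals $[g^-,g]$ are pairwise disjoint. Replacing each $g$ by $g^-$ turns $\bar x$ into a tuple $\bar x'$ of $\widehat A$, which has witnesses $\bar y'$ in $\widehat A$.

Call a point of $\bar v,\bar x',\bar y'$ \emph{linked} if its cluster contains a point of $\bar v,\bar x'$. All rows at distance at most $\rho$ from the row of a linked point belong to $W$. We define a map $f$ on the columns of the linked points. For each $g$, let $f(g^-)=g$. The columns in $(g^-,g)$ come from $\bar y'$, so there are at most $l$ of them. By $(*)$, we can send them to an occurrence of the same $W$-colours in $(g,g+\varepsilon)$, where $\varepsilon$ is less than the distance from $g$ to every column of $\bar v,\bar x',\bar y'$. All other columns are fixed by $f$.

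The map $f$ is strictly increasing and preserves $W$-colours. Apply it to the linked points, and leave the other points in place. This fixes $\bar v$, sends $\bar x'$ to $\bar x$, and sends $\bar y'$ to some $\bar y$. No linked point is close to an unlinked one, so Lemma~\ref{lem:atoms} gives $\widehat B\models\psi(\bar v,\bar x,\bar y)$. \qed
\end{proof}

\section{Lower Bounds for \rdl}
\label{sec:lower}

We now show that the bounds of Theorem~\ref{thm:upper} are reached with very short prefixes.

\begin{theorem}
\label{thm:lower}
Satisfiability for \rdl is
\begin{enumerate}
\item undecidable for the prefix $\forall\forall\exists$ with one predicate;
\item $\Sigma^1_1$-hard for $\forall\forall\exists\exists$ with one predicate, and for $\forall\forall\exists$ with two predicates;
\item $\Sigma^1_2$-hard for $\forall\exists\forall$ with one predicate.
\end{enumerate}
\end{theorem}

\begin{corollary}
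Satisfiability for \rdl is $\Sigma^1_2$-complete, even for sentences with one predicate and the prefix $\forall\exists\forall$.
\end{corollary}

\begin{corollary}
Fix a prefix $w$, and allow at least two predicates. Satisfiability for the sentences with prefix $w$ is decidable if $w$ is in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$. It is $\Sigma^1_1$-complete for the other $w$ in $\exists^*\forall^*\exists^*$, and $\Sigma^1_2$-complete for all remaining $w$. The same holds with one predicate, except that for $w$ in $\exists^*\forall^*\forall\forall\exists$ we only assert undecidability and membership in $\Sigma^1_1$.
\end{corollary}

Both corollaries follow from Theorems~\ref{thm:dec}, \ref{thm:upper} and~\ref{thm:lower}. Indeed, lower bounds are preserved by inserting vacuous quantifiers, and a word outside $\exists^*\forall^*\exists^*$ has $\forall\exists\forall$ as a subsequence.

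To prove Theorem~\ref{thm:lower}, we store successive configurations of a machine in successive intervals and relate them by exact offsets, as in~\cite{ah,afh,bfv}. To go beyond $\Sigma^1_1$, we let the machine insert cells into its tape, and require the limit tape to be well-ordered. The completeness of $\R$ makes this a first-order requirement.

\subsection{Machines That Insert Cells}

A \emph{machine} $\M$ has a finite set $Q$ of states, an initial state $q_I$, a finite alphabet $\Gamma$, and a set $\Gamma_0\subseteq\Gamma\cup\{\#\}$ of initial symbols. The symbol $\#\notin\Gamma$ marks a cell that has not been inserted yet. The machine has a set $\Delta$ of transitions $(q,a,b,d,q')$. Such a transition leaves the state $q$, reads $a\in\Gamma\cup\{\#\}$, writes $b\in\Gamma$, moves in the direction $d\in\{-1,1\}$, and enters $q'$. We require that $q'\notin\{q,q_I\}$, and that $a\in\Gamma_0$ if $q=q_I$. The condition $q'\neq q$ can always be met by adding a parity bit to the states.

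A \emph{run} consists, for each $r\in\N$, of a transition $\delta_r=(q_r,a_r,b_r,d_r,q_{r+1})$, a head position $h_r\in\R$, and a tape $t_r:C\to\Gamma\cup\{\#\}$. Here $C=\{h_r\mid r\in\N\}$ is the set of \emph{cells}. We require that:
\begin{itemize}
\item $t_r(h_r)=a_r$, $t_{r+1}(h_r)=b_r$, and $t_{r+1}(c)=t_r(c)$ for $c\neq h_r$;
\item $\sgn(h_{r+1}-h_r)=d_r$, and $t_r(c)=\#$ for all cells $c$ strictly between $h_r$ and $h_{r+1}$.
\end{itemize}
The run is \emph{initial} if $q_0=q_I$ and $t_0(C)\subseteq\Gamma_0$. The machine is \emph{rooted} if $\Gamma_0=\{\#\}$, exactly one transition $\delta_I$ leaves $q_I$, and $h_0=\min C$ in every initial run.

A Turing machine is \emph{immortal} if it runs forever from some configuration, with an arbitrary state and an arbitrary bi-infinite tape. Hooper~\cite{hooper} proved that immortality is undecidable. The second item below is a version of the recurrence problem of~\cite{hps}.

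\begin{lemma}
\label{lem:machines}
\begin{enumerate}
\item From a Turing machine $\mathcal T$, one can compute a machine that has an initial run if $\mathcal T$ is immortal, and no run at all otherwise.
\item Let $X\in\Sigma^1_1$. From $e\in\N$, one can compute a rooted machine and $F\subseteq\Delta$ such that $e\in X$ if and only if some initial run uses $F$ infinitely often.
\item Let $X\in\Sigma^1_2$. From $e\in\N$, one can compute a rooted machine such that $e\in X$ if and only if some initial run has a well-ordered set of cells.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that $\mathcal T$ moves and changes state at each step. Let $\Gamma_0=\Gamma$ be its alphabet. Add a state $q_I$, with transitions $(q_I,a,a,1,q)$ for all $a\in\Gamma$ and all states $q$ of $\mathcal T$. An infinite computation of $\mathcal T$ gives an initial run, started one cell to the left and restricted to the visited cells. Conversely, consider any run. Every cell is visited and no transition reads or writes $\#$, so no cell ever holds $\#$. Hence $h_r$ and $h_{r+1}$ are adjacent in $C$, and $C$ is isomorphic to an interval of $\Z$. After padding the tape, the steps $r\geq1$ form an infinite computation of $\mathcal T$.

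For the other items, let $\Gamma_0=\{\#\}$. At each time of an initial run, the written cells form a finite word. A move leads either to the neighbouring written cell, or to a fresh cell, which is thereby inserted next to the current one. The program selects one of these outcomes by providing transitions only for $\Gamma$, or only for $\#$. Every infinite sequence of such steps gives a run, since the countable ordering of all inserted cells embeds in $\R$. We can thus program $\M$ as a nondeterministic Turing machine that can insert cells. It marks its first cell and never moves left from it. It also keeps a work area, which grows only at the right end of the tape.

(2) There is a tree $T_e\subseteq\N^{<\N}$, computable uniformly in $e$, that has an infinite branch if and only if $e\in X$. The machine guesses the entries of a branch one by one, in unary. After each entry, it blocks if the sequence has left $T_e$, and takes a transition of $F$ otherwise.

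(3) There are trees $T_{e,\alpha}\subseteq\N^{<\N}$, computable uniformly from $e$ and the oracle $\alpha\in\{0,1\}^\N$, such that $e\in X$ if and only if $T_{e,\alpha}$ has no infinite branch for some $\alpha$. Identify $\N^{<\N}$ with $\N$. Order $T_{e,\alpha}$ by the Kleene--Brouwer ordering, and put the other numbers above it in their natural order. This gives a linear ordering $<_{e,\alpha}$ of $\N$, again uniformly computable. It is a well-ordering if and only if $T_{e,\alpha}$ has no infinite branch.

The machine maintains a list of cells between its first cell and its work area. At stage $n=0,1,\dots$, it computes the number $k$ of $i<n$ such that $i<_{e,\alpha}n$, guessing and storing bits of $\alpha$ as they are needed. It then inserts a new list cell just after the first $k$ list cells. Each stage terminates, whatever the guesses. In an initial run, $C$ therefore consists of the first cell, a copy of $(\N,<_{e,\alpha})$, and a work area of order type at most $\omega$, where $\alpha$ is any sequence that extends the guesses. Every $\alpha$ arises in this way. \qed
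\end{proof}

\subsection{Encoding Runs by Typed Points}

Fix a machine $\M$. We use a finite set $T$ of \emph{types}, of three kinds:
\begin{itemize}
\item three \emph{marker} types $m_1,m_2,m_3$;
\item a \emph{head} type $\delta$ for each $\delta\in\Delta$;
\item the \emph{cell} types $(\delta,a,s)$, with $\delta\in\Delta$, $a\in\Gamma\cup\{\#\}$ and $s\in\{-1,0,1\}$, such that $\delta$ reads $a$ if $s=0$, and $a\in\Gamma_0$ if $\delta$ leaves $q_I$.
\end{itemize}
Suppose that $\delta$ writes $b$, moves in the direction $d$ and enters $q'$. For cell types, we write $(\delta,a,s)\to(\delta',a',s')$ if the following conditions hold:
\begin{itemize}
\item $\delta'$ leaves $q'$;
\item $a'=b$ if $s=0$, and $a'=a$ otherwise;
\item if $s\neq d$, then $s'=-d$;
\item if $s=d$ and $s'=-d$, then $a=\#$.
\end{itemize}
Types related by $\to$ are distinct, since every transition changes the state. Given sequences $\delta_r,h_r,t_r$, let $\tau_r(c)=(\delta_r,t_r(c),\sgn(c-h_r))$, and consider the condition
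\begin{equation}
\label{eq:run}
\text{$\tau_r(c)$ is a cell type and $\tau_r(c)\to\tau_{r+1}(c)$, for all $r\in\N$ and $c\in C$.}
\end{equation}
Every initial run satisfies~\eqref{eq:run}. Conversely, \eqref{eq:run} implies that the sequences form a run, which is initial if $\delta_0$ leaves $q_I$. In particular, the third condition on $\to$, applied to $c=h_r$, gives the direction of the move, and the fourth says that the head only jumps over $\#$.

We have one predicate $P$, and no spare quantifier to inspect the neighbourhood of a point. We therefore let the distance between two points reveal both of their types, using offsets with distinct differences (a Sidon set). Give the types the \emph{offsets} $o_\tau=10,10^2,\dots,10^{|T|}$, in any order, and let $K=10^{|T|+1}$. For integers $\lambda_\tau$ with $|\lambda_\tau|\leq9$, considering the least offset with a nonzero coefficient shows that
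\begin{equation}
\label{eq:indep}
\textstyle\sum_\tau\lambda_\tau o_\tau\equiv0\pmod K\quad\text{only if all $\lambda_\tau$ are zero.}
\end{equation}
Relative to a real $p$, a point of $P$ is \emph{typed} if it equals $p+o_\tau+rK+c$ with $\tau\in T$, $r\in\Z$ and $|c|<1$. Its \emph{type} $\tau$, \emph{level} $r$ and \emph{position} $c$ are then unique. Let $D^j_{\tau,\sigma}=o_\tau-o_\sigma+jK$. For $\tau\neq\sigma$, define the quantifier-free formulas
\begin{align*}
\Pair^j_{\tau,\sigma}(x,z)&\ =\ P(x)\land P(z)\land|x-z-D^j_{\tau,\sigma}|<2,\\
\Exact^j_{\tau,\sigma}(x,z)&\ =\ P(x)\land P(z)\land x-z=D^j_{\tau,\sigma}.
\end{align*}

\begin{lemma}
\label{lem:pair}
Let $x,z$ be typed points and $\tau\neq\sigma$. Then $\Pair^j_{\tau,\sigma}(x,z)$ holds if and only if $x$ has type $\tau$, $z$ has type $\sigma$, and the level of $x$ minus that of $z$ is $j$. The formula $\Exact^j_{\tau,\sigma}(x,z)$ says in addition that their positions are equal.
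\end{lemma}

\begin{proof}
Let $\tau',\sigma'$ be the actual types and $j'$ the difference of the levels. Then $x-z-D^{j'}_{\tau',\sigma'}$ is the difference of the positions, whose absolute value is less than $2$. This gives one direction. If $\Pair^j_{\tau,\sigma}(x,z)$ holds, then $D^j_{\tau,\sigma}$ and $D^{j'}_{\tau',\sigma'}$ are multiples of $10$ at distance less than $4$, hence equal. Since $\tau\neq\sigma$, \eqref{eq:indep} gives $(\tau',\sigma',j')=(\tau,\sigma,j)$. The last claim follows. \qed
\end{proof}

\subsection{Axiomatizing the Encoding}

The formula $\AX(x,y,z)$ is the conjunction of the following quantifier-free implications. The variables $x,z$ will be universal, and $y$ existential.

\paragraph{$\Ax_1$.} Nearby points of $P$ lie at admissible distances:
\[
P(x)\land P(z)\land|x-z|<4K\ \Rightarrow\bigvee_{\tau,\sigma\in T,\ |j|\leq4}|x-z-D^j_{\tau,\sigma}|<1.
\]

\paragraph{$\Ax_2$.} Cells agree with the head of their level. For each cell type $\tau=(\delta,a,s)$ and each head type $\delta'\neq\delta$:
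\[
\Pair^0_{\tau,\delta}(x,z)\Rightarrow\sgn(x-z-D^0_{\tau,\delta})=s,
\qquad
\Pair^0_{\tau,\delta'}(x,z)\Rightarrow\bot.
\]

\paragraph{$\Ax_3$.} Each marker is followed by the next one. For $j\in\{0,1\}$:
\begin{align*}
\Pair^j_{m_1,\tau}(x,z)&\Rightarrow\Exact^0_{m_2,m_1}(y,x)&&(\tau\neq m_1),\\
\Pair^j_{m_2,\tau}(x,z)&\Rightarrow\Exact^0_{m_3,m_2}(y,x)&&(\tau\neq m_2),\\
\Pair^j_{m_3,\tau}(x,z)&\Rightarrow\Exact^1_{m_1,m_3}(y,x)&&(\tau\neq m_3).
\end{align*}

\paragraph{$\Ax_4$.} Each point $z$ of $P$ makes three requests. The $i$-th is handled by $x=z+i$, so that one witness for each $x$ will suffice. For $i\in\{1,2,3\}$:
\[
P(z)\land x-z=i\ \Rightarrow\ \bigvee_{\tau\in T}\Req_i^\tau(y,z).
\]
The first marker requests a head, a head requests the cell that it scans, and a cell requests its copies on the next and previous levels:
\begin{align*}
\Req_i^{m_1}&=\textstyle\bigvee_{\delta\in\Delta}\Pair^0_{\delta,m_1}(y,z)&&\text{for }i\in\{1,2,3\},\\
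\Req_2^{\delta}&=\Exact^0_{(\delta,a,0),\delta}(y,z)&&\text{if $\delta$ reads $a$},\\
\Req_2^{\tau}&=\textstyle\bigvee_{\sigma:\,\tau\to\sigma}\Exact^1_{\sigma,\tau}(y,z)&&\text{if $\tau$ is a cell type},\\
\Req_3^{\tau}&=\textstyle\bigvee_{\sigma:\,\sigma\to\tau}\Exact^{-1}_{\sigma,\tau}(y,z)&&\text{if $\tau=(\delta,a,s)$ and $\delta$ does not leave $q_I$},\\
\Req_i^{\tau}&=\Pair^0_{m_1,\tau}(y,z)&&\text{in all other cases.}
\end{align*}

Consider an initial run. Only the order of the cells matters, so we may assume that $C\subseteq[0,1)$, and that $h_0=0$ if $\M$ is rooted. The \emph{encoding} of the run is the set $P$ of all the numbers
\[
o_{m_i}+rK,\qquad o_{\delta_r}+rK+h_r,\qquad o_{\tau_r(c)}+rK+c,
\]
for $r\in\N$, $i\in\{1,2,3\}$ and $c\in C$. The \emph{phase} of a real $x$ is $\lfloor x\rfloor\bmod10$. All points of the encoding have phase $0$, and are typed relative to $p=0$.

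\begin{lemma}
\label{lem:complete}
The encoding of an initial run satisfies $\forall x\,\exists y\,\forall z.\ \AX\land P(y)$. If the phase of $x$ is at least $4$, then $\AX$ holds for all $y$ and $z$.
\end{lemma}

\begin{proof}
$\Ax_1$ holds for all $x,z$ because positions lie in $[0,1)$, and $\Ax_2$ holds by Lemma~\ref{lem:pair}. By the same lemma, a premise of $\Ax_3$ can hold only if $x$ is a marker of the indicated type. In that case, we let $y$ be the next marker. The $i$-th premise of $\Ax_4$ can hold only if $x$ has phase $i$ and $z=x-i\in P$. In that case, let $\tau$ be the type of $x-i$. By construction and~\eqref{eq:run}, some $y\in P$ satisfies $\Req_i^\tau(y,x-i)$. Note that the cells of level $0$ request no earlier copy, since $\delta_0$ leaves $q_I$. These cases are mutually exclusive, and in each of them $y$ depends on $x$ alone. For any other $x$, all premises of $\Ax_3$ and $\Ax_4$ fail, and any $y$ is suitable. \qed
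\end{proof}

\subsection{Recovering a Run}

For the converse, a weaker hypothesis is enough. We call $P\subseteq\R$ \emph{admissible} if it satisfies $\forall x\,\forall z\,\exists y.\,\chi$ for each implication $\chi$ of $\AX$. This allows the same axioms to serve for both $\forall\exists\forall$ and $\forall\forall\exists$. An \emph{origin} is a real $p$ such that $p+o_{m_i}+rK\in P$ for all $r\in\N$ and $i\in\{1,2,3\}$.

\begin{lemma}
\label{lem:origin}
Let $P$ be admissible.
\begin{enumerate}
\item If $\Pair^0_{m_1,\tau}(u,v)$ holds for some $v$ and $\tau\neq m_1$, then $u-o_{m_1}$ is an origin.
\item If $P$ is nonempty, it has an origin.
\item If $p$ is an origin, every $u\in P$ with $u\geq p-2K$ is typed relative to $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The pair $(u,v)$ satisfies a premise in the first line of $\Ax_3$. The conclusion of each line implies a premise of the next line, cyclically, for the pair $(y,x)$. All the required points follow by induction.

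(2) Apply $\Ax_4$ with $i=1$ to some $z\in P$. We obtain $y$ such that $\Pair^0_{m_1,\tau}(y,z)$ or $\Pair^0_{\delta,m_1}(y,z)$ holds. The latter is equivalent to $\Pair^0_{m_1,\delta}(z,y)$, so (1) applies in both cases.

(3) Choose $r\in\N$ with $|u-p-rK|\leq2K$, and apply $\Ax_1$ to $u$ and each of the points $p+o_{m_i}+rK$. For $i=1,2,3$, we find that $u-p-rK$ is at distance less than $1$ from a number $o_{m_i}+o_{\tau_i}-o_{\sigma_i}+j_iK$. These three numbers are multiples of $10$, hence equal. By~\eqref{eq:indep}, the three formal sums $m_i+\tau_i-\sigma_i$ are the same element of $\Z^T$. This element has at most two positive coefficients. If $\sigma_i\neq m_i$ for all $i$, then its coefficients at $m_1$, $m_2$ and $m_3$ would all be positive. Hence $\sigma_i=m_i$ for some $i$, and $u$ is typed, with type $\tau_i$. \qed
\end{proof}

\begin{lemma}
\label{lem:sound}
Let $P$ be admissible, with origin $p$. Then $\M$ has a run such that every head point of level $r\geq0$ has type $\delta_r$, and every cell is the position of a point of level $0$. This run is initial if $\delta_0$ leaves $q_I$.
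\end{lemma}

\begin{proof}
Let $z$ be a point of type $\tau$ and level $r\geq0$. The witnesses that $\Ax_4$ provides for $z$ belong to $P$ and exceed $p-2K$, so they are typed. By Lemma~\ref{lem:pair}, the $i$-th witness satisfies the disjunct $\Req_i^\tau$ for the actual type $\tau$ of $z$. All requests on nonnegative levels are thus met with their intended meaning.

The point $p+o_{m_1}+rK$ requests a head point of level $r$. Choose one, and let $\delta_r$ be its type and $h_r$ its position. It requests in turn a cell point of level $r$ and position $h_r$. By $\Ax_2$, every cell point of level $r$ and position $c$ has a type of the form $(\delta_r,a,\sgn(c-h_r))$. Since such a point exists, the same axiom forces all head points of level $r$ to have type $\delta_r$. The second request of that cell point shows that $\delta_{r+1}$ leaves the state entered by $\delta_r$. In particular, no $\delta_r$ with $r\geq1$ leaves $q_I$.

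Let $C=\{h_r\mid r\in\N\}$. For each $c\in C$, start from a cell point of position $c$, on a level $r$ with $h_r=c$. Follow second requests upwards forever, and third requests down to level $0$. This selects a cell point of position $c$ on every level $n\geq0$, and consecutive types are related by $\to$. Let $t_n(c)$ be the symbol in the type selected on level $n$. That type is then $\tau_n(c)$, so~\eqref{eq:run} holds. \qed
\end{proof}

For a rooted machine, let $D_I=D^0_{\delta_I,m_1}$. A \emph{start point} is a real $u$ such that $u$ and $u+D_I$ belong to $P$. In the encoding of an initial run, $o_{m_1}$ is a start point, because $h_0=0$. Conversely, let $u$ be a start point of an admissible set. Then $p=u-o_{m_1}$ is an origin by Lemma~\ref{lem:origin}, and $u+D_I$ is a head point of type $\delta_I$ and level $0$. For this origin, the run of Lemma~\ref{lem:sound} is therefore initial.

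\subsection{Enforcing Immortality and Recurrence}

For the machine of Lemma~\ref{lem:machines}(1), consider the sentence
\[
\forall x\,\forall z\,\exists y.\ \AX\land P(y).
\]
If $\mathcal T$ is immortal, it is satisfiable by Lemma~\ref{lem:complete}. Conversely, any model is admissible and nonempty. It yields a run by Lemmas~\ref{lem:origin} and~\ref{lem:sound}, so $\mathcal T$ is immortal. This proves the first item of Theorem~\ref{thm:lower}.

Now take $\M$ and $F$ from Lemma~\ref{lem:machines}(2). With one predicate, we use
\begin{align*}
\forall x\,\forall z\,\exists y\,\exists y'.\ &\AX\land P(y)\\
{}\land{}&\big[P(z)\land x-z=4\Rightarrow P(y')\land y'-y=D_I\big]\\
{}\land{}&\big[P(z)\land x-z=5\Rightarrow y>x\land\textstyle\bigvee_{\delta\in F}\Pair^0_{\delta,m_1}(y,y')\big].
\end{align*}
The encoding of an initial run that uses $F$ infinitely often is a model. In phase $4$, take $y=o_{m_1}$ and $y'=y+D_I$. In phase $5$, take a head point $y>x$ with a type in $F$, and the first marker $y'$ of its level. In the other phases, use the witness of Lemma~\ref{lem:complete}. Conversely, a model is admissible and nonempty, and the second line gives a start point, hence an initial run. The markers are unbounded, so the third line gives arbitrarily large $y,y'$ with $\Pair^0_{\delta,m_1}(y,y')$ for some $\delta\in F$. By Lemmas~\ref{lem:origin}(3), \ref{lem:pair} and~\ref{lem:sound}, the run uses $F$ infinitely often.

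A second predicate $P'$ can replace the variable $y'$:
\begin{align*}
\forall x\,\forall z\,\exists y.\ &\AX\land\big[P(y)\lor P'(y)\big]\\
{}\land{}&\big[P(z)\land x-z=4\Rightarrow P'(y)\land\lnot P(y)\big]\\
{}\land{}&\big[P'(x)\land\lnot P(x)\land(z-x=1\lor z-x=1+D_I)\Rightarrow P(z)\big]\\
{}\land{}&\big[P(z)\land x-z=5\Rightarrow y>x\land P'(y)\land P(y)\big]\\
{}\land{}&\textstyle\bigwedge_{\tau\in T\setminus F,\ \sigma\neq\tau}\lnot\big[P'(x)\land\Pair^0_{\tau,\sigma}(x,z)\big].
\end{align*}
Given an initial run that uses $F$ infinitely often, let $P$ be its encoding, and let $P'$ consist of $o_{m_1}-1$ and the head points with a type in $F$. We choose $y$ as before, except that $y=o_{m_1}-1$ in phase $4$. This gives a model. Conversely, in any model, the third line makes $u+1$ a start point for every $u\in P'\setminus P$. By the first line, $P$ is then nonempty, and by the second it has a start point. We thus obtain an initial run. The fourth line makes $P\cap P'$ unbounded above. Every typed point of nonnegative level shares its level with a marker of another type. By the last line, all sufficiently large points of $P\cap P'$ therefore have a type in $F$, and the run uses $F$ infinitely often. This proves the second item.

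\subsection{Enforcing a Well-Ordered Tape}

Take $\M$ from Lemma~\ref{lem:machines}(3), and consider the sentence
\begin{align*}
\mathit{WO}_\M=\forall x\,\exists y\,\forall z.\ &\AX\\
{}\land{}&\big[P(z)\land x-z=4\Rightarrow\lnot P(y)\big]\\
{}\land{}&\big[\lnot P(y)\land(z-y=1\lor z-y=1+D_I)\Rightarrow P(z)\big]\\
{}\land{}&\big[P(z)\land7<x-z<8\Rightarrow x-y<8\land y\leq z\big].
\end{align*}
The next lemma proves the third item of Theorem~\ref{thm:lower}.

\begin{lemma}
\label{lem:wo}
The sentence $\mathit{WO}_\M$ is satisfiable if and only if $\M$ has an initial run whose set of cells is well-ordered.
\end{lemma}

\begin{proof}
Let $P$ be the encoding of such a run. It is bounded below, and its intersection with each interval $[n,n+1)$ is well-ordered, so $P$ is well-ordered. The premise of the second line can hold only if $x$ has phase $4$, and that of the last line only if $x$ has phase $7$ or $8$. If $x$ has phase $4$, take $y=o_{m_1}-1$. This point is outside $P$, and satisfies the third line. If $P$ meets $(x-8,x-7)$, let $y$ be the least element of the intersection. In all other cases, take the witness of Lemma~\ref{lem:complete}. Outside phase $4$ we have $y\in P$, so the third line holds trivially. By Lemma~\ref{lem:complete}, $\AX$ holds in every case.

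Conversely, let $P$ be a model. It is admissible. It is also nonempty, since the third line gives $y\in P$ or $y+1\in P$ for any witness $y$. Take $u\in P$, and let $y$ be the witness for $x=u+4$. Then $y\notin P$, so $y+1$ is a start point. Lemma~\ref{lem:sound} provides an initial run in which every cell is the position of a point of level $0$.

Suppose that $C$ contains an infinite strictly decreasing sequence. Infinitely many of the corresponding points of level $0$ have the same type. They form a bounded sequence $u_0>u_1>\cdots$ in $P$, which has a limit $t\in\R$. Let $y$ be the witness for $x=t+8$. For all large $n$, we have $7<x-u_n<8$, and the last line gives $t<y\leq u_n$. This contradicts the convergence of $u_n$ to $t$. Hence $C$ is well-ordered. \qed
\end{proof}

The construction also applies to metric temporal logic (MTL). We take this logic as defined in~\cite{how}, with strict until and since operators, interpreted over arbitrary signals on $\R$.

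\begin{corollary}
Satisfiability of MTL with until and since, over arbitrary signals on $\R$, is $\Sigma^1_2$-complete, even with one atomic proposition.
\end{corollary}

\begin{proof}
After its constants are scaled to integers, an MTL formula translates into \rdl by writing out its semantics. This gives the upper bound. The proof of Lemma~\ref{lem:wo} shows that $\M$ has an initial run with well-ordered cells if and only if some set $P$ is admissible, has a start point, and contains no bounded infinite decreasing sequence. Each admissibility condition says that every $u\in P$ satisfies a Boolean combination of statements ``$P$ meets $u+I$'', where $I$ is a bounded interval with integer endpoints. These conditions are expressible in MTL, and so is the existence of a start point. The last condition says that $(\lnot P)\mathbin{\mathbf{U}}\mathbf{true}$ holds everywhere. \qed
\end{proof}

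\section{Conclusion}

Satisfiability for difference logic over the reals with unary predicates is $\Sigma^1_2$-complete. Both bounds come from the irrational columns. Their presence lets a first-order sentence express that a set is well-ordered. Since they can be coloured independently of each other, they cost only one universal quantifier over the reals.

The undecidability proof of~\cite{bfv} also applies over $\mathbb{Q}$, as its authors observe. The degree, however, depends on the domain. Over $\mathbb{Q}$, interpretations are countable and satisfiability is in $\Sigma^1_1$. Hence no computable translation reduces satisfiability over $\R$ to satisfiability over $\mathbb{Q}$, or to satisfiability in Presburger arithmetic with uninterpreted predicates.

Two questions remain. For one predicate and a prefix in $\exists^*\forall^*\forall\forall\exists$, we have proved undecidability but have not determined the degree. We have also not studied the complexity of the two decidable classes, which would matter for their use in SMT solvers.

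\end{document}
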